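# A leave-one-out proof of the logarithmic sample complexity of $L_1$ regularized logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ng (2004) that $L_1$ regularized logistic regression learns from a number of examples *logarithmic* in the number of irrelevant features. We give a short proof that uses only Taylor's formula, Hoeffding's inequality and the union bound. It rests on one identity: an average of $k$ vectors is the mean of its $k$ leave-one-out averages. The proof needs no covering numbers, symmetrization, contraction principle or random sparsification, and it improves the original dependence on the accuracy from $1/\epsilon^4$ to $1/\epsilon^2$. We also give a direct proof of Ng's companion *linear* lower bound for rotationally invariant algorithms.

## 1. Introduction

We study classification with $n$ input features, of which only a few are needed to predict well. Ng (2004, Theorem 3.1) proved that logistic regression with an $L_1$ constraint, tuned on hold-out data, then has sample complexity proportional to $\log n$. The difficulty is to show that training loss is close to test loss simultaneously for all parameters in an $L_1$ ball. Ng derives this from the uniform convergence theorem of Pollard (1984) and the covering number bound of Zhang (2002).

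The simplest later proof that we know uses Rademacher complexity (Bartlett & Mendelson, 2002; Kakade et al., 2008; Shalev-Shwartz & Ben-David, 2014, Chapter 26). It has four ingredients: McDiarmid's inequality, symmetrization with a second sample, the Ledoux–Talagrand contraction principle, and Massart's finite class lemma. The last is essentially Hoeffding's inequality with a union bound.

In this paper, we keep only that last ingredient, and replace the other three by a Taylor expansion and an induction. Consider an average of $k$ vertices of the $L_1$ ball. Leaving out one vertex moves the average by $O(1/k)$, and the $k$ possible moves sum to zero. So, on every example, the loss at the average is within $O(1/k^2)$ of the mean loss at the $k$ shorter averages. There are only $(2n)^k$ lists of $k$ vertices. Hence, with $m$ examples, passing from $k-1$ to $k$ raises the worst gap between training and test loss by $O(k^{-2}\sqrt{k\log n/m})$. These increments are summable, and the averages are dense in the ball. Appendix A carries this out in full.

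We also treat Ng's second result, that rotationally invariant algorithms may need $\Omega(n/\epsilon)$ examples even when one feature determines the label. Adapting known sign-flipping arguments, we prove it without the PAC lower bound that the original proof cites.

## 2. Preliminaries

Let $S=\{(x^{(i)},y^{(i)})\}_{i=1}^m$ consist of independent draws from an arbitrary distribution $\mathcal D$ on $[-1,1]^n\times\{0,1\}$, where $n\ge2$. One coordinate may be constant, to supply an intercept. The logistic model is $p(y=1|x;\theta)=1/(1+e^{-\theta^Tx})$. Put

$$z=(2y-1)x\in[-1,1]^n,\qquad \ell(t)=\log(1+e^{-t}).$$

Then $-\log p(y|x;\theta)=\ell(\theta^Tz)$, so the test and empirical logloss are

$$\varepsilon^l(\theta)=\mathrm E[\ell(\theta^Tz)],\qquad \hat\varepsilon^l_S(\theta)=\frac1m\sum_{i=1}^m\ell(\theta^Tz^{(i)}).$$

Note that $|\theta^Tz|\le\|\theta\|_1$. The function $\ell$ is decreasing and $\ell(-B)-\ell(B)=B$. Thus, if $\|\theta\|_1\le B$, then $\ell(\theta^Tz)$ lies in an interval of length $B$. Also, $\ell''(t)=e^t/(1+e^t)^2\in[0,1/4]$, so Taylor's formula gives

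$$0\le\ell(t+d)-\ell(t)-\ell'(t)\,d\le d^2/8. \tag{1}$$

For a function $f$ of one example, write $\Delta f=\frac1m\sum_i f(z^{(i)})-\mathrm E[f(z)]$. Hoeffding's inequality (Hoeffding, 1963) states that, for a single fixed $f$ with values in an interval of length $w$, and any $s>0$,

$$P\Big[\,|\Delta f|>w\sqrt{s/(2m)}\,\Big]\le2e^{-s}. \tag{2}$$

This is the only result from the literature that our proofs use.

## 3. $L_1$ regularized logistic regression

Ng's algorithm has a hold-out fraction $0<\gamma<1$ and a largest radius $C$.

1. Let $S_1$ contain the first $(1-\gamma)m$ examples, and $S_2$ the other $\gamma m$.
2. For each $B$ in the grid $0,1,2,4,\ldots,C$, let $\theta_B$ minimize $\hat\varepsilon^l_{S_1}(\theta)$ subject to $\|\theta\|_1\le B$.
3. Return as $\hat\theta$ the candidate $\theta_B$ with the least $\hat\varepsilon^l_{S_2}(\theta_B)$.

The grid consists of $0$, the powers of two from $1$ up to $C$, and $C$ itself. Ties may be broken arbitrarily.

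**Theorem 3.1:** *Let $\epsilon>0$, $0<\delta<1$ and $r,K\ge1$. Let $\theta^*$ have at most $r$ non-zero components, each of magnitude at most $K$, and let $C\ge rK$. If*

$$m\ \ge\ \frac{8\,(C+C^2)^2}{\min(\gamma,1-\gamma)\,\epsilon^2}\,\log\frac{12n}{\delta}, \tag{3}$$

*then $\varepsilon^l(\hat\theta)\le\varepsilon^l(\theta^*)+\epsilon$ with probability at least $1-\delta$.*

We have $\log(12n/\delta)\le(\log n)(1+\log_2(12/\delta))$. Treating $\gamma$ as a constant, as Ng does, a sample of size $(\log n)\cdot\mathrm{poly}(C,1/\epsilon,\log(1/\delta))$ therefore suffices. This is Ng's Theorem 3.1, with an explicit polynomial. It follows in a few lines from the next lemma. Both are proved in Appendix A.

**Lemma 3.2:** *Let $B>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|_1\le B$ satisfies*

$$\big|\hat\varepsilon^l_S(\theta)-\varepsilon^l(\theta)\big|\le(B+B^2)\sqrt{\frac{\log(6n/\delta)}{2m}}.$$

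For $B\ge1$ and fixed $\delta$, the lemma reaches accuracy $\epsilon$ with $O(B^4\epsilon^{-2}\log n)$ examples, where Equation (18) of (Ng, 2004) gives $O(B^4\epsilon^{-4}\log n)$. The Rademacher argument gives $O(B^2\epsilon^{-2}\log n)$, and it also covers non-smooth losses. Thus our simpler proof costs a factor of $B^2$ relative to that one, which affects only the unspecified polynomial in Ng's statement.

Several ideas in the proof have earlier sources. Averages of $k$ vertices come from Maurey's empirical method (Pisier, 1981), which also underlies Zhang's bound. The closest uses are by Schapire et al. (1998), who combine such averages with a union bound to analyze margins, and by Lecué (2013), who analyzes least squares over a convex hull. That method replaces $\theta$ by a random sparse vector, bounds the resulting error, and tunes $k$. Applied here with (2), it would balance $B^2/k$ against $B\sqrt{k\log n/m}$ and lead to $1/\epsilon^3$. Our induction omits all three steps.

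Summing over levels is the idea of chaining (Dudley, 1967). The cancellation of linear terms across subsamples is familiar from the jackknife (Quenouille, 1956). Nacu and Peres (2005, Lemma 6 and Proposition 10) use it to compare Bernstein polynomials of different degrees in one variable. For squared loss, Hoeffding's inequality is already known to suffice, because that loss is a combination of $O(n^2)$ fixed functions (e.g., Chatterjee, 2013). Our contribution is to apply Hoeffding's inequality to the leave-one-out differences of the loss and to induct on $k$. We have not seen this argument elsewhere.

**Remark.** In Ng's proof, the size of $S_1$ depends on $rK$ rather than $C$, and the size of $S_2$ does not depend on $n$. Our proof allows the same refinement. Let $N\le3+\log_2C$ be the number of grid values. We show at the end of Appendix A that (3) may be replaced by

$$(1-\gamma)m\ge\frac{288\,(rK)^4}{\epsilon^2}\log\frac{12n}\delta\quad\text{and}\quad\gamma m\ge\frac{8C^2}{\epsilon^2}\log\frac{4N}\delta. \tag{4}$$

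This also justifies Ng's comment that the dependence on $C$ can be removed. Take $C=m^{1/4}$. Then $C\ge rK$ once $m\ge(rK)^4$, and the second condition holds once $\gamma\sqrt m\ge8\epsilon^{-2}\log((12+\log_2m)/\delta)$. The latter requires only that $m$ exceed a polynomial in $1/\epsilon$ and $\log(1/\delta)$.

## 4. Rotational invariance and $L_2$ regularization

A rotation is an orthogonal matrix $M$ with determinant $1$. Let $MS$ be the sample $S$ with each input multiplied by $M$. Let $L[S](x)$ be the label that an algorithm $L$, trained on $S$, assigns to $x$.

**Definition 4.1** (Ng, 2004): A possibly randomized algorithm $L$ is **rotationally invariant** if $L[S](x)$ and $L[MS](Mx)$ are equal in distribution for all samples $S$, inputs $x$ and rotations $M$.

Ng shows that $L_2$ regularized logistic regression is such an algorithm. The following implies his Theorem 4.3.

**Theorem 4.2:** *Let $0<\epsilon<1/8$ and $0<\delta<1/100$. There is a distribution $\mathcal D$, in which $y=1$ exactly when $x_1\ge0$, with the following property. If a rotationally invariant algorithm trained on $m$ examples has misclassification error at most $\epsilon$ with probability at least $1-\delta$, then*

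$$m\ge\frac{n}{17\epsilon}.$$

The proof is in Appendix B. Its central idea, that such an algorithm cannot tell the sign of an unseen orthogonal direction, is not new: see Li et al. (2021, Section 4.1) and Warmuth et al. (2020). The factor $1/\epsilon$ comes from putting the remaining mass on one uninformative point, as in Ehrenfeucht et al. (1989). We only combine these ideas and fit them to Definition 4.1.

## Appendix A: Proof of Theorem 3.1

**Proof of Lemma 3.2.** Write $G(\theta)=\hat\varepsilon^l_S(\theta)-\varepsilon^l(\theta)$ and $\eta=\sqrt{\log(6n/\delta)/(2m)}$. The ball $\|\theta\|_1\le B$ is the convex hull of the $2n$ vertices $V=\{\pm Be_1,\ldots,\pm Be_n\}$, where the $e_i$ are the standard basis vectors. For a list $v=(v_1,\ldots,v_k)\in V^k$, let $\bar v$ be its average. For $k\ge2$, let $\bar v_{-j}$ be the average of the $k-1$ entries other than the $j$-th.

*Taylor's formula.* For $k=1$, let $h_v(z)=\ell(\bar v^Tz)$. Its values lie in an interval of length $w_1=B$. For $k\ge2$, let

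$$h_v(z)=\ell(\bar v^Tz)-\frac1k\sum_{j=1}^k\ell(\bar v_{-j}^Tz). \tag{5}$$

The mean of the $\bar v_{-j}$ is $\bar v$, so the numbers $d_j=(\bar v_{-j}-\bar v)^Tz$ sum to zero. Since $\bar v_{-j}-\bar v=(\bar v_{-j}-v_j)/k$, we also have $|d_j|\le2B/k$. Apply (1) with $t=\bar v^Tz$ and $d=d_j$, and average over $j$. The linear terms cancel, leaving

$$0\le-h_v(z)\le w_k,\qquad\text{where } w_k=\frac{B^2}{2k^2}.$$

*Union bound.* The functions $h_v$ do not depend on the sample. Apply (2) to each of them, with $s=k\log(6n/\delta)$. We find that

$$|\Delta h_v|\le w_k\sqrt k\,\eta\qquad\text{for all }k\ge1\text{ and }v\in V^k, \tag{6}$$

except with probability at most

$$\sum_{k\ge1}(2n)^k\cdot2\Big(\frac{\delta}{6n}\Big)^k=\frac{2\delta}{3-\delta}\le\delta.$$

*Induction.* Suppose (6) holds, and let $a_k=\max_{v\in V^k}|G(\bar v)|$. Then $a_1\le B\eta$. For $k\ge2$, applying the linear map $\Delta$ to (5) gives

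$$G(\bar v)=\frac1k\sum_{j=1}^kG(\bar v_{-j})+\Delta h_v,\qquad\text{so}\qquad a_k\le a_{k-1}+\frac{B^2\eta}{2k^{3/2}}.$$

Because $\sum_{k\ge2}k^{-3/2}\le\int_1^\infty t^{-3/2}\,dt=2$, every $a_k$ is at most $(B+B^2)\eta$. The averages $\bar v$ are the convex combinations of $V$ with rational weights, so they are dense in the ball. Since $|\ell'|\le1$, the function $G$ is continuous, and the bound holds on the whole ball. $\square$

**Proof of Theorem 3.1.** All candidates $\theta_B$ lie in the ball of radius $C$. So does $\theta^*$, since $\|\theta^*\|_1\le rK\le C$. Apply the lemma to each of $S_1$ and $S_2$, with radius $C$ and failure probability $\delta/2$. By (3), with probability at least $1-\delta$, both $\hat\varepsilon^l_{S_1}$ and $\hat\varepsilon^l_{S_2}$ are within $\epsilon/4$ of $\varepsilon^l$ throughout this ball. Steps 3 and 2 of the algorithm ensure that

$$\hat\varepsilon^l_{S_2}(\hat\theta)\le\hat\varepsilon^l_{S_2}(\theta_C)\qquad\text{and}\qquad\hat\varepsilon^l_{S_1}(\theta_C)\le\hat\varepsilon^l_{S_1}(\theta^*).$$

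Therefore

$$\varepsilon^l(\hat\theta)\le\varepsilon^l(\theta_C)+\epsilon/2\le\varepsilon^l(\theta^*)+\epsilon. \tag{7}$$

This proves the theorem. $\square$

**The refinement (4).** Let $B$ be the least grid value with $B\ge rK$. Then $B\le2rK$, so $B+B^2\le6(rK)^2$. Apply the lemma to $S_1$ with radius $B$ and failure probability $\delta/2$. Conditionally on $S_1$, the $N$ candidates are fixed, so on $S_2$ we may apply (2) to the loss of each, with $w=C$ and $s=\log(4N/\delta)$. Under (4), all these deviations are at most $\epsilon/4$ with probability at least $1-\delta$. Then (7) holds with $\theta_B$ in place of $\theta_C$. $\square$

## Appendix B: Proof of Theorem 4.2

As in Ng's proof, no coordinate is reserved for an intercept. Let $u_1,\ldots,u_n$ be the columns of an orthogonal matrix whose first row is $(1,\ldots,1)/\sqrt n$. They are orthonormal and lie in $[-1,1]^n$. Let $\mathcal D$ give probability $2\epsilon/n$ to each of the $2n$ inputs $\pm u_j$, and the remaining $1-4\epsilon$ to the input $0$. Set $y=1$ exactly when $x_1\ge0$. Thus $u_j$ has label $1$ and $-u_j$ has label $0$.

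Fix $j$ and any $i\ne j$. Let $M$ negate $u_i$ and $u_j$ and fix the other basis vectors, so that $M$ is a rotation. With probability at least $1-8\epsilon m/n$, none of $\pm u_i,\pm u_j$ occurs in $S$. For any such sample $MS=S$, so $L[S](u_j)$ and $L[S](-u_j)$ have the same distribution. The true labels of these two inputs differ, so the expected number of mistakes on them is exactly one.

Let $W\in[0,1]$ be the error rate of the learned classifier on the $2n$ inputs $\pm u_j$. Averaging over $j$ gives $\mathrm E[W]\ge\frac12-4\epsilon m/n$. The error under $\mathcal D$ is at least $4\epsilon W$. If this error is at most $\epsilon$ with probability at least $1-\delta$, then $W\le1/4$ with that probability, and so $\mathrm E[W]\le\frac14+\delta$. Comparing the two bounds,

$$m\ge\frac{(1-4\delta)\,n}{16\epsilon}\ge\frac n{17\epsilon}.\qquad\square$$
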